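# Multi-task Bandits with a Nonlinear Representation: When Do Tasks Explore for Each Other?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $T$ contextual bandit tasks, run in parallel for $N$ rounds, each round offering $K$ conditionally i.i.d. arms. The rewards are linear functions (*heads*) of an unknown $r$-dimensional representation from an arbitrary class. We show that the geometry of the heads decides the order of the regret. Suppose that every closed half-space through the origin contains a basis of heads. Then greedy least squares, which has no tuning parameter, learns the rewards of all arms at the rate of passive supervised learning. Under a margin condition its regret is $O(T+H\log N)$, where $H$ is a log-covering number of the model. No eluder dimension or disagreement coefficient is needed. If the half-space condition fails, then for some class every policy has regret $\Omega(N^{(K-1)/(2K-1)})$, even with known heads and no noise. This happens for identical tasks and for orthonormal heads. A single policy attains the optimal rate in both cases, up to logarithmic factors. Our constants are of order $r^{O(K)}$ for polynomially conditioned instances, and we show that a factor $r^{\Omega(K)}$ is unavoidable.

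## 1 INTRODUCTION

In a contextual bandit, a learner repeatedly chooses among a few candidates and sees only the reward of its choice. The simplest policy fits a model and plays the candidate with the best prediction. For linear rewards this is safe when the contexts are random enough (Kannan et al., 2018; Bastani et al., 2021). A richer model can underrate a small region of arms, stop playing there, and stay wrong for a long time.

Cella, Lounici, Pacreau and Pontil (2023) study a greedy policy for $T$ tasks that share a linear representation of rank $r$ in dimension $d$. Their regret bound is of order $T\sqrt{rN}+\sqrt{rdTN}$. They leave open the extension to nonlinear representations and the design of a parameter-free policy. In their bound, sharing reduces the dimension, while the dependence on the horizon is that of a single task.

We show that sharing a nonlinear representation can have a much larger effect. An arm avoided by one task may attract a task with other preferences, and what the second task learns about its features is passed on to the first. We determine exactly when this mechanism replaces exploration. When it does, the regret drops from polynomial to logarithmic in the horizon.

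**Contributions.** Let task $t$ have mean reward $\langle c_t,\phi(x)\rangle$. Our results are governed by the quantity $\lambda_+$ of Definition 1, which is positive exactly when the heads $c_t$ in every closed half-space span $\mathbb R^r$.

- If $\lambda_+>0$, greedy least squares has logarithmic regret for every class of representations (Theorem 1). Regularity is required only of the true features. The policy does not know the heads, the noise level or the horizon. A variant does not know the rank.
- If $\lambda_+=0$, every policy has polynomial regret for some class (Theorem 2).
- One policy is optimal in both cases (Theorem 3). This determines the minimax rate for every spanning configuration of heads (Corollary 1).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|g\|_q^2=\int\|g\|^2dq$. The smallest eigenvalue is $\lambda_{\min}$, and $\succeq$ is the semidefinite order. Throughout, $K\ge2$, $N\ge3$, all maps are measurable, and
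$$\alpha=\frac{K-1}{2K-1}.$$

## 2 RELATED WORKS

Multi-task bandits with a linear representation are studied by Yang et al. (2021), Hu et al. (2021) and Cella et al. (2023), and more recently by Lin and Moothedath (2026) and Duong et al. (2026). Lu et al. (2022) allow nonlinear representations and obtain a $\sqrt N$ bound that involves the eluder dimension. Policies for general reward classes (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) give regret of order $\sqrt{KTNH}$ when the task index is treated as a context. Foster et al. (2021) show that logarithmic regret in general requires a structural property of the class, such as a bounded star number. Tirinzoni et al. (2022) obtain constant regret under gap conditions, when the class contains a representation with good spectral properties.

Regret bounds for greedy policies mostly concern linear or generalized linear models (Kannan et al., 2018; Bastani et al., 2021; Oh et al., 2021; Kim and Oh, 2024). Our condition has the form of the *covariate diversity* of Bastani et al. (2021), who impose it on observed contexts. We impose it on unobserved task vectors and prove that it is necessary. Slivkins et al. (2025) characterize the success of greedy on finite reward structures, with bounds that depend on the number of contexts and on the separation between models. Wang et al. (2026) avoid the eluder dimension for a different, KL-regularized objective.

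The idea that heterogeneous agents supply exploration is not new. It appears for finitely many items or known linear features in Schmit and Riquelme (2018), Hao et al. (2020) and Kang and Kumar (2023). The closest work in spirit is Xu et al. (2024). They show that $\epsilon$-greedy with policy sharing is sample-efficient on diverse reinforcement learning tasks. Their condition is sufficient and their bound involves the Bellman eluder dimension. We know of no earlier necessary and sufficient condition on the tasks for logarithmic regret over all classes.

In supervised learning, the benefit of a shared nonlinear representation was quantified by Maurer et al. (2016). Task diversity there usually means that the heads span $\mathbb R^r$ (Tripuraneni et al., 2020; Du et al., 2021). Theorem 2 shows that this notion is too weak for exploration.

## 3 PROBLEM SETTING

### 3.1 Contextual Bandits with Sampled Arms

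At round $n\in[N]$, each task $t\in[T]$ receives a list $\mathcal D_{t,n}$ of $K$ arms from a space $\mathcal X$. The learner picks $x_{t,n}\in\mathcal D_{t,n}$ for every task and then observes $y_{t,n}=f_t(x_{t,n})+\eta_{t,n}$. The multi-task pseudo-regret is
$$\bar R=\sum_{t=1}^T\sum_{n=1}^N\Big(\max_{x\in\mathcal D_{t,n}}f_t(x)-f_t(x_{t,n})\Big).$$

**Assumption 1 (Arms).** Each list is generated independently of the other lists and of the past. A state $s$ is drawn from a fixed law, and then $x_1,\dots,x_K$ are drawn i.i.d. from a law $\mu_s$.

We write $\mu=\mathbb E_s\mu_s$. The state makes the arms dependent and may be recorded in them. Examples are items sampled from a catalog and responses sampled for a prompt.

**Assumption 2 (Noise).** Given the past and the lists and choices of round $n$, the variables $\eta_{1,n},\dots,\eta_{T,n}$ are independent and satisfy $\mathbb E e^{\kappa\eta_{t,n}}\le e^{\kappa^2\sigma^2/2}$ for all real $\kappa$.

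### 3.2 Shared Nonlinear Representations

A *model* is a tuple $G=(g_1,\dots,g_T)$ of functions $\mathcal X\to[-1,1]$. Its *rank* is the dimension of their linear span.

**Assumption 3 (Representation).** We have $f_t=\langle c_t,\phi\rangle$, where $\phi:\mathcal X\to\mathbb R^r$ and $\|c_t\|\le1$. The learner knows a class $\mathcal F$ of models of rank at most $r$ that contains $F=(f_1,\dots,f_T)$.

Let $\mathcal N$ be the size of a smallest $1/(NT)$-net of $\mathcal F$ for the distance $\max_t\|g_t-g_t'\|_\infty$. Set
$$H=\log(2\mathcal NNT^2),\qquad \mathcal E=44(1+\sigma^2)H.$$
For unknown heads and a finite class $\Phi$ of representations with values in the unit ball, $\log\mathcal N\le\log|\Phi|+rT\log(3NT)$. For a network that is Lipschitz in $p$ bounded weights, $H$ is of order $p+rT$ up to logarithms.

**Assumption 4 (Non-degenerate features).** There are $b,\beta\in(0,1]$ and points $z_s\in\mathbb R^r$ such that, for every state $s$ and unit vector $v$,
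$$\mu_s\{x:\langle v,\phi(x)-z_s\rangle\ge b\}\ge\beta.$$

This is a one-sided small-ball condition (compare Mendelson, 2015). With a single state, it holds for some $b,\beta$ unless $\phi(x)$ lies in an affine hyperplane. Indeed, one can take for $z_s$ the barycenter of $r+1$ affinely independent points of the support.

**Assumption 5 (Margin).** For all $t$ and $s$, for $\mu_s$-almost every $x$, and for all $h>0$,
$$\mu_s\{x':0<|f_t(x')-f_t(x)|\le h\}\le Lh.$$

This holds if $f_t(x)$ has a density bounded by $L/2$ under each $\mu_s$, or if distinct mean rewards differ by at least $1/L$. Conditions of this type are standard for logarithmic regret (Goldenshluger and Zeevi, 2013). Assumptions 4 and 5 say nothing about the other members of $\mathcal F$.

## 4 ESTIMATION FROM GREEDY DATA

After round $n$ we compute
$$\hat F_n=(\hat f_{1,n},\dots,\hat f_{T,n})\in\arg\min_{G\in\mathcal F}\mathcal L_n(G),\qquad \mathcal L_n(G)=\sum_{i\le n}\sum_{t}(y_{t,i}-g_t(x_{t,i}))^2.\tag{1}$$
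The proofs use only that $\hat F_n\in\mathcal F$ and $\mathcal L_n(\hat F_n)\le\mathcal L_n(F)+\mathcal E/4$, so approximate minimizers are allowed.

**Definition 1 (Half-space diversity).**
$$\lambda_+=\min_{z\in\mathbb R^r}\lambda_{\min}\Big(\frac1T\sum_{t:\ \langle c_t,z\rangle\ge0}c_tc_t^\top\Big).$$

Taking $z=0$ gives $\lambda_+\le\lambda_0\le1$, where $\lambda_0=\lambda_{\min}(T^{-1}\sum_tc_tc_t^\top)$ is the usual task diversity.

**Remark 1 (Value of $\lambda_+$).** An orthonormal basis of heads has $\lambda_+=0$. So do the vertices of a centered regular simplex when $r\ge2$. An orthonormal basis together with its negatives has $\lambda_+=1/(2r)$.

For i.i.d. uniform heads on the sphere, $\lambda_+\ge1/(96r)$ with probability $1-\delta$ once $T\ge C(r+\log(1/\delta))$, for an absolute constant $C$. To see this, consider the sets $\{c:\langle c,z\rangle\ge0,\ \langle c,v\rangle^2\ge1/(2r)\}$ with $\|v\|=1$. Each has probability at least $1/24$, by symmetry and the Paley–Zygmund inequality. They form a class of VC dimension $O(r)$, so each contains at least $T/48$ heads.

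### 4.1 Error on the Played Arms

In all our policies, the arms played in a round are independent across tasks given the past. Let $q_{t,i}$ be the conditional law of $x_{t,i}$ given the past, and put
$$D_n(G)=\sum_{i\le n}\sum_t\|g_t-f_t\|_{q_{t,i}}^2.$$
The next inequality is standard (see Agarwal et al., 2012).

**Lemma 1.** *Under Assumptions 1–3, with probability at least $1-1/(NT^2)$, for all $n\le N$ and $G\in\mathcal F$,*
$$D_n(G)\le4\big(\mathcal L_n(G)-\mathcal L_n(F)\big)+\mathcal E.$$

Define $\|g\|_-^2=\mathbb E\min_kg(x_k)^2$ and $d_-(G)^2=T^{-1}\sum_t\|g_t-f_t\|_-^2$. Some arm of the list must be played, so $\|g\|_-\le\|g\|_{q_{t,i}}$. On the event of Lemma 1 we therefore have
$$D_n(\hat F_n)\le nT\epsilon_n^2\quad\text{and}\quad d_-(\hat F_n)\le\epsilon_n,\qquad\text{where }\ \epsilon_n^2=\frac{2\mathcal E}{nT}.\tag{2}$$
This control is weak. An error of constant size on a set of mass $u$ may contribute only $u^K$ to $d_-^2$.

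### 4.2 Recovering the Heads

The weak control is nevertheless enough to recover the heads at the full rate. For $\lambda\in(0,1]$, set
$$\tau=\frac{\beta}{2r+2},\qquad B=r\sqrt{2/\lambda},\qquad\Lambda=\frac{8r}{b\lambda}\,\tau^{-K/2}.$$

**Proposition 1.** *Let Assumptions 1, 3 and 4 hold, and let $0<\lambda\le\lambda_0$. Let $G$ be a model of rank at most $r$ with $d_-(G)\le\epsilon$, where $0<\Lambda\epsilon\le2$. Then $g_t=\langle a_t,\psi\rangle$ for some vectors $a_t\in\mathbb R^r$ and a map $\psi$ whose values span $\mathbb R^r$, with*
$$\sup_x\|\psi(x)\|\le B,\qquad\sup_x\|\psi(x)-\phi(x)\|\le2B,\qquad\frac1T\sum_t\|a_t-c_t\|^2\le\Lambda^2\epsilon^2.$$

### 4.3 Covering Every Arm

Let $Q_t^G(s,x)=\mu_s\{x':g_t(x')\le g_t(x)\}$ be the quantile that the model assigns to arm $x$ in task $t$. The key fact is that every arm, however badly it is misjudged, is ranked reasonably high by a spanning set of tasks.

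**Proposition 2.** *In Proposition 1, take $\lambda=\lambda_+>0$. There is a function $\pi(s)\ge0$ with $\mathbb E\pi(s)\le8B^2\Lambda^2\epsilon^2/b^2$ such that, for every state $s$ and every arm $x$,*
$$\frac1T\sum_{t:\ Q_t^G(s,x)\ge\beta/2}c_tc_t^\top\succeq(\lambda_+-\pi(s))\,I_r.$$

## 5 MULTI-TASK BANDITS VIA GREEDY LEAST SQUARES

> **Algorithm 1 (Greedy Least Squares).** Start from any $\hat F_0\in\mathcal F$. For $n=1,2,\dots$:
> 1. In each task $t$, play the arm of $\mathcal D_{t,n}$ that maximizes $\hat f_{t,n-1}$, breaking ties by the smallest index.
> 2. Observe the rewards and compute $\hat F_n$ from (1).

### 5.1 Diverse Tasks

Define
$$A(\lambda)=10^5\,\frac{r^6}{b^4\lambda^5}\Big(\frac{4(r+1)}{\beta^2}\Big)^K.$$
This constant does not depend on $N$, $T$, $\mathcal X$ or $\mathcal F$.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\lambda_+>0$, and put $A=A(\lambda_+)$. With probability at least $1-1/(NT)$, Algorithm 1 satisfies*
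$$\sum_t\|\hat f_{t,n}-f_t\|_\mu^2\le\frac{A\mathcal E}{n}\qquad\text{for all }2\le n\le N.\tag{3}$$
*Moreover, $\mathbb E\bar R\le4T+2+4\sqrt{KA\mathcal ETN}$. If Assumption 5 also holds, then*
$$\mathbb E\bar R\le4T+2+4LK^2A\,\mathcal E\log N.$$

The error in (3) is measured under $\mu$, so it includes the arms that a task avoids.

*Proof sketch.* By Proposition 1, the error of task $t$ is essentially $\langle c_t,w\rangle$, where $w=\psi-\phi$ is common to all tasks. By Proposition 2, applied to an earlier estimate, every arm $x$ was played at a constant rate by a spanning set of tasks. Hence $\|w(x)\|^2$ is visible in the error on the played arms, which Lemma 1 controls. The margin condition makes the regret quadratic in the estimation error. The full proof is in Appendix D.

**Remark 2 (Unknown rank).** Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, where $\mathcal F_j$ consists of models of rank at most $j$ and $F\in\mathcal F_r$. Let $\mathcal E_j$ be the value of $\mathcal E$ for $\mathcal F_j$, and let $\ell_j=\min_{\mathcal F_j}\mathcal L_n$. Use the minimizer over $\mathcal F_j$ for the smallest $j$ such that $\ell_j\le\ell_{j'}+\mathcal E_{j'}/4$ for all $j'\ge j$. This rule, in the style of Lepski (1991), needs $N$ and a bound on $\sigma$. Theorem 1 then holds with $\mathcal E=\mathcal E_r$ (Appendix D).

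### 5.2 Arbitrary Tasks

The half-space condition is necessary, whatever the policy.

**Theorem 2.** *Let $c_1,\dots,c_T$ be nonzero, span $\mathbb R^r$, and have $\lambda_+=0$. There are positive constants $\gamma,b,\beta,L$ and a nonempty set $I\subseteq[T]$, depending only on the heads, with the following property.*

*For every integer $1\le m\le N/(16K)^3$, there are a law of i.i.d. arms and a class $\Phi$ with $\log|\Phi|\le m\log(TN)$. All members of $\Phi$ map into the unit ball and satisfy Assumptions 4 and 5, and every policy has*
$$\max_{\phi\in\Phi}\mathbb E\bar R\ge\frac{\gamma}{128K}\,(|I|N)^{\alpha}\,m^{1-\alpha}.$$
*This holds for any i.i.d. noise, including none, and even if the policy knows the heads and the law of the arms.*

To match this bound, we explore only those arms that the tasks do not cover by themselves. For a model $G$, let $V_G\subseteq\mathbb R^T$ be the span of the vectors $(g_t(x))_{t\in[T]}$, $x\in\mathcal X$. The following policy observes the states and knows the laws $\mu_s$.

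> **Algorithm 2 (Greedy with a Coverage Test).** Set $u=\min\{1,(\mathcal E/(TN))^{1/(2K-1)}\}$. At round $n$, let $G=\hat F_{n-1}$, and call $(s,x)$ *covered* if
> $$\sum_tQ_t^G(s,x)^{K-1}v_t^2\ge u^{K-1}\|v\|^2\quad\text{for all }v\in V_G.$$
> Suppose that task $t$ has state $s$ and first arm $x$. If $(s,x)$ is not covered and $Q_t^G(s,x)<u$, make a *forced play* of $x$ with probability $u^{K-1}$, independently across tasks. In every other case, act as in Algorithm 1.

**Theorem 3.** *Let Assumptions 1–5 hold and let $\lambda_0>0$. Algorithm 2 satisfies*
$$\mathbb E\bar R\le4T+2+\big(2+4LK^2A(\lambda_0)\log N\big)(TN)^\alpha\,\mathcal E^{1-\alpha}.$$
*If $\lambda_+>0$, it also satisfies $\mathbb E\bar R\le4T+2+(4LK^2+1)A(\lambda_+)\,\mathcal E\log N$.*

Now fix $K$, Gaussian noise of variance $\sigma^2$, nonzero spanning heads, and constants $b,\beta,L$. Define
$$\mathfrak R(N,h)=\sup\ \inf_{\text{policies}}\ \max_{\phi\in\Phi}\ \mathbb E\bar R.$$
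The supremum is over arm laws as in Assumption 1 and over classes $\Phi$ with $\log|\Phi|\le h$, whose members map into the unit ball and satisfy Assumptions 4 and 5. Policies may observe the states.

**Corollary 1 (Dichotomy).** *Let $b,\beta$ be small enough and $L$ large enough, depending on the heads. Let $N\ge(16K)^3$ and $\log(TN)\le h\le N$. Up to powers of $\log N$ and constants independent of $N$ and $h$,*
$$\mathfrak R(N,h)\asymp\begin{cases}h&\text{if }\lambda_+>0,\\[2pt] N^{\frac{K-1}{2K-1}}\,h^{\frac{K}{2K-1}}&\text{if }\lambda_+=0.\end{cases}$$
*Algorithm 1 attains the first rate and Algorithm 2 attains both, without knowing the heads.*

### 5.3 Result Discussion

**Advantage over Independent Learning.** Take nonzero heads with $\lambda_+>0$. Applied to task 1 alone, our construction gives a class with $\log|\Phi|\le\log N$ on which this task costs $\Omega(N^\alpha)$ (Appendix E). Any policy that learns the tasks independently pays this price. So does any meta-learning policy that must finish task 1 before seeing the others. Algorithm 1 pays $O(\log^2N)$ on the same class. Identical tasks, which are the most favorable case for pooling data, have $\lambda_+=0$ and do not enjoy this gain.

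**Size of the Constant.** When $1/\lambda_+$, $1/b$ and $1/\beta$ are polynomial in $r\ge2$, we have $A=r^{O(K)}$. No policy has logarithmic regret with a constant $r^{o(K)}$.

**Proposition 3.** *Suppose that $M=\lfloor(r+1)^{K-1}/(24K)\rfloor\ge4$, and let $N=KM^2$. There are $T=3r-1$ unit heads with $\lambda_+\ge1/(9r^3)$, a law of i.i.d. arms, and $M+1$ representations satisfying Assumptions 4 and 5 with $b=\beta=1/(4r)$ and $L=14r^{3/2}$, such that every policy has $\max_\phi\mathbb E\bar R\ge M/(224r)$.*

**Comparison to Previous Bounds.** For general classes, Theorem 1 replaces $\sqrt{KTNH}$ by a multiple of $T+H\log N$, without exploring. Theorem 3 improves the exponent $1/2$ to $\alpha$ for all spanning heads. Neither result contradicts the $\sqrt N$ minimax lower bounds, because Assumptions 4 and 5 keep the signal from vanishing with $N$.

For a linear representation and bounded arms, Theorem 1 gives $LK^2A\cdot r(d+T)$ up to logarithms. Its regularity conditions involve only the projection of the arms on the true $r$-dimensional subspace. In comparison, the bound of Cella et al. (2023) grows as $\sqrt N$, but it has a better dependence on $r$ and comes from a convex program. Their assumptions on the joint law of the arms are not comparable to ours.

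## 6 LIMITATIONS AND FUTURE WORK

We have characterized the configurations of tasks for which an arbitrary shared representation can be learned with logarithmic regret, and shown that greedy suffices for all of them.

Our policies need a least-squares oracle, which is nonconvex in general. Algorithm 2 also needs the laws $\mu_s$. The fitted rank must not exceed the true one, which is why Remark 2 selects it from below. We have not optimized the constant in the exponent of $r^{\Theta(K)}$. Finally, the mechanism relies on Assumption 1. In an arbitrary list, an arm whose features are the average of two others is never strictly preferred by any task. A criterion for general lists, and an extension to reinforcement learning, remain open.

# APPENDIX

Appendices A–C prove the estimation results of Section 4. Appendix D proves Theorem 1, Appendix E the lower bounds, Appendix F Theorem 3, and Appendix G Corollary 1. For the model $G$ under discussion we write $\Delta_t=g_t-f_t$.

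## A PROOF OF LEMMA 1

Fix $G$ in the net and put $\kappa=1/(4+4\sigma^2)$. Observation $(t,i)$ adds $\Delta^2-2\eta_{t,i}\Delta$ to $\mathcal L_n(G)-\mathcal L_n(F)$, where $\Delta=\Delta_t(x_{t,i})\in[-2,2]$. Averaging over the noise gives
$$\mathbb E\,e^{-\kappa(\Delta^2-2\eta_{t,i}\Delta)}\le e^{-\kappa\Delta^2/2}\le1-\kappa\Delta^2/4.$$
The average of the right side over the played arm is at most $\exp(-\kappa\|\Delta_t\|^2_{q_{t,i}}/4)$. By conditional independence across tasks,
$$\exp\big\{\kappa\big(D_n(G)/4-\mathcal L_n(G)+\mathcal L_n(F)\big)\big\}$$
is a supermartingale. Apply Ville's inequality and a union bound over the net. Except with probability $1/(2NT^2)$, the claimed inequality holds on the net for all $n$, with $16(1+\sigma^2)H$ in place of $\mathcal E$.

Next, $\max_{t,i}|\eta_{t,i}|\le2\sigma\sqrt H$ except with probability $2NTe^{-2H}\le1/(2NT^2)$. On this event, replacing any $G$ by its nearest net point changes $D_n$ by at most $4$, and $\mathcal L_n$ by at most $4+4\sigma\sqrt H$. The total cost is $20+16\sigma\sqrt H\le28(1+\sigma^2)H$. ∎

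## B PROOF OF PROPOSITION 1

**Exceptional sets.** For any function $g$ and any $h>0$, Assumption 1 gives
$$h^2\,\mu_s(|g|\ge h)^K\le\mathbb E\big[\min_kg(x_k)^2\,\big|\,s\big].\tag{4}$$
By Jensen's inequality, $h^2\mu(|g|\ge h)^K\le\|g\|_-^2$. Put $\delta_t=\|\Delta_t\|_-$. It follows that the set $E_t=\{|\Delta_t|>\tau^{-K/2}\delta_t\}$ has $\mu(E_t)\le\tau$.

**Anchor tasks.** Let $\mathcal T=\{t:\delta_t^2\le2\epsilon^2/\lambda\}$. By Markov's inequality, at most $\lambda T/2$ tasks lie outside $\mathcal T$. Hence $T^{-1}\sum_{t\in\mathcal T}c_tc_t^\top\succeq(\lambda/2)I_r$.

Choose $t_1,\dots,t_r\in\mathcal T$ so that the matrix $P$ with rows $c_{t_j}^\top$ has maximal $|\det P|$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, each $c_t$ with $t\in\mathcal T$ is a combination of these rows with coefficients in $[-1,1]$. Thus $\langle c_t,v\rangle^2\le r\|Pv\|^2$ for all $v$. Summing over $\mathcal T$ gives $\|P^{-1}\|_{\rm op}\le\sqrt{2r/\lambda}$.

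Define $\psi=P^{-1}(g_{t_1},\dots,g_{t_r})^\top$. Since $\phi=P^{-1}(f_{t_1},\dots,f_{t_r})^\top$, we have everywhere
$$\|\psi\|\le B,\qquad\|\psi-\phi\|\le B\max_j|\Delta_{t_j}|\le2B.$$
Outside $E=\bigcup_jE_{t_j}$ we have the sharper bound
$$\|\psi-\phi\|\le\zeta:=\frac{2r}{\lambda}\tau^{-K/2}\epsilon=\frac{b\Lambda\epsilon}{4}\le\frac b2.$$

**Test points.** Fix a task $t$ and a unit vector $v$. In each state, apply Assumption 4 to whichever of $\pm v$ has a nonnegative inner product with $z_s$. This gives $\mu(|\langle v,\phi\rangle|\ge b)\ge\beta$. Since $\mu(E\cup E_t)\le(r+1)\tau<\beta$, there is a point
$$x\notin E\cup E_t\quad\text{with}\quad|\langle v,\psi(x)\rangle|\ge b/2.\tag{5}$$
In particular, the values of $\psi$ span $\mathbb R^r$, and its $r$ coordinates are linearly independent functions. They lie in the span of $g_1,\dots,g_T$, which has dimension at most $r$. So they form a basis of that span, and $g_t=\langle a_t,\psi\rangle$ for some $a_t$.

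Finally,
$$\langle a_t-c_t,\psi\rangle=\Delta_t-\langle c_t,\psi-\phi\rangle.$$
Evaluate this identity at the point given by (5), with $v$ parallel to $a_t-c_t$. We obtain $\|a_t-c_t\|\le(2/b)(\tau^{-K/2}\delta_t+\zeta)$. The root mean square of these bounds over $t$ is at most $(2/b)(\tau^{-K/2}\epsilon+\zeta)\le4\zeta/b=\Lambda\epsilon$. ∎

## C PROOF OF PROPOSITION 2

Call task $t$ *reliable in state $s$* if $c_t\ne0$ and
$$B\|a_t-c_t\|\le\frac{b\|c_t\|}2,\qquad\mu_s\Big(|\Delta_t|\ge\frac{b\|c_t\|}2\Big)\le\frac\beta2.$$
Let $\pi(s)=T^{-1}\sum\|c_t\|^2$, where the sum is over the unreliable tasks. By (4), an unreliable task satisfies
$$\|c_t\|^2\le\frac4{b^2}\Big(B^2\|a_t-c_t\|^2+(2/\beta)^K\,\mathbb E\big[\min_k\Delta_t(x_k)^2\,\big|\,s\big]\Big).$$
Since $(2/\beta)^K\le B^2\Lambda^2$, Proposition 1 gives $\mathbb E\pi(s)\le8B^2\Lambda^2\epsilon^2/b^2$.

Fix $s$ and $x$. Let $t$ be a reliable task with $\langle c_t,\psi(x)-z_s\rangle\ge0$. Then
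$$g_t(x)\ge\langle c_t,\psi(x)\rangle-b\|c_t\|/2\ge\langle c_t,z_s\rangle-b\|c_t\|/2.$$
By Assumption 4 with $v=-c_t/\|c_t\|$, we have $f_t\le\langle c_t,z_s\rangle-b\|c_t\|$ on a set of $\mu_s$-mass at least $\beta$. On a subset of mass at least $\beta/2$ we also have $|\Delta_t|<b\|c_t\|/2$, and there $g_t\le g_t(x)$. Thus $Q_t^G(s,x)\ge\beta/2$.

Now apply Definition 1 with $z=\psi(x)-z_s$. Removing the unreliable tasks lowers the smallest eigenvalue by at most $\pi(s)$. ∎

## D PROOF OF THEOREM 1

For every $\lambda\in(0,1]$, the definitions give
$$146\,\frac{B^4\Lambda^2}{\lambda b^2}\Big(\frac2\beta\Big)^K\epsilon_n^2\le\frac{A(\lambda)\mathcal E}{nT}.\tag{6}$$
Take $\lambda=\lambda_+$ and work on the event of Lemma 1.

**Estimation.** Fix $n\ge2$ and let $\Delta_t=\hat f_{t,n}-f_t$. If $\Lambda\epsilon_n>1$, then $\|\Delta_t\|_\mu^2\le4\le4\Lambda^2\epsilon_n^2$, and (3) follows from (6). Assume therefore that $\Lambda\epsilon_n\le1$.

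There are at least $n/3$ integers $j\in[n/2,n-1]$. By (2), one of them satisfies
$$\frac1T\sum_t\|\Delta_t\|^2_{q_{t,j+1}}\le3\epsilon_n^2.\tag{7}$$
Since $\epsilon_j\le\sqrt2\,\epsilon_n$, Proposition 1 applies to both $\hat F_n$ and $\hat F_j$. Write $\hat f_{t,n}=\langle a_t,\psi\rangle$ and $w=\psi-\phi$. Then $\|w\|\le2B$ everywhere, and
$$\Delta_t=\langle c_t,w\rangle+\langle a_t-c_t,\psi\rangle,\qquad\frac1T\sum_t\sup_x\langle a_t-c_t,\psi(x)\rangle^2\le B^2\Lambda^2\epsilon_n^2.\tag{8}$$
Combining (7) and (8),
$$\frac1T\sum_t\|\langle c_t,w\rangle\|^2_{q_{t,j+1}}\le8B^2\Lambda^2\epsilon_n^2.\tag{9}$$

Let $p_t(s,x)$ be the probability that task $t$ plays its first arm in round $j+1$, given the past, the state $s$ and the first arm $x$. For every function $g$,
$$\|g\|^2_{q_{t,j+1}}\ge\mathbb E_s\int p_t(s,x)g(x)^2\,\mu_s(dx),\qquad\text{and}\qquad p_t(s,x)\ge Q_t^{\hat F_j}(s,x)^{K-1}.\tag{10}$$
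Proposition 2, applied to $\hat F_j$, gives for all $s$ and $x$
$$\frac1T\sum_tp_t(s,x)\langle c_t,w(x)\rangle^2\ge(\beta/2)^{K-1}(\lambda-\pi(s))\|w(x)\|^2.$$
These inequalities hold for all functions at once, so the dependence of $w$ on later data is harmless. Integrating, and using (9) and (10),
$$\lambda\|w\|_\mu^2\le8(2/\beta)^{K-1}B^2\Lambda^2\epsilon_n^2+4B^2\cdot16B^2\Lambda^2\epsilon_n^2/b^2.$$
By (8), $T^{-1}\sum_t\|\Delta_t\|_\mu^2\le2\|w\|_\mu^2+2B^2\Lambda^2\epsilon_n^2$. This is at most the left side of (6), which proves (3).

**Regret.** Suppose that a task with reward function $f$ acts greedily with respect to $f+\Delta$. If it plays $x_k$ while $x_{k'}$ is best, its regret is at most $|\Delta(x_k)|+|\Delta(x_{k'})|$. Its expected regret is therefore at most $2\,\mathbb E\max_k|\Delta(x_k)|\le2\sqrt K\|\Delta\|_\mu$.

The regret is also at most
$$\sum_{k\ne k'}2|\Delta(x_k)|\;\mathbb 1\big\{0<|f(x_k)-f(x_{k'})|\le2|\Delta(x_k)|\big\},$$
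where the sum is over ordered pairs. Condition each term on $s$ and $x_k$. Under Assumption 5, the expected regret is then at most
$$4LK^2\|\Delta\|_\mu^2.\tag{11}$$

Now $\mathbb E\bar R$ is the expectation of the sum of the conditional expected regrets. The first two rounds contribute at most $4T$. The failure event contributes at most $2$. By (3), round $n+1$ contributes at most $2\sqrt{KTA\mathcal E/n}$, and at most $4LK^2A\mathcal E/n$ under Assumption 5. Summing over $2\le n<N$ gives both bounds. ∎

**Proof of Remark 2.** With probability at least $1-1/(NT)$, Lemma 1 holds for every class $\mathcal F_{j'}$ with $j'\ge r$. Since $D_n\ge0$, it gives $\ell_r\le\mathcal L_n(F)\le\ell_{j'}+\mathcal E_{j'}/4$. Thus $r$ passes the test, and the selected index $j$ is at most $r$. The selected model lies in $\mathcal F_r$, and its loss is $\ell_j\le\ell_r+\mathcal E_r/4\le\mathcal L_n(F)+\mathcal E_r/4$. Hence (2) holds, and the proof above applies. ∎

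## E PROOFS OF THEOREM 2 AND PROPOSITION 3

We hide good arms among rare ones, as in lower bounds based on the star number (Foster et al., 2021). The additional issue here is to limit the plays of rare arms that cost nothing.

### E.1 The construction

Let $e\in\mathbb R^r$ be such that $I=\{t:\langle c_t,e\rangle\ne0\}$ is nonempty. Let $I_+\subseteq I$ have $|I_+|\ge|I|/2$. Let $o$ be a bounded random vector, and $\omega\ge0$ a number, such that
$$\mathbb P(\langle c_t,o\rangle<3)\le\omega\quad(t\in I),\qquad\langle c_t,e-o\rangle\ge3\ \text{ a.s.}\quad(t\in I_+).\tag{12}$$
Put $\gamma=1/(1+\max\{\|e\|,\sup\|o\|\})$. Fix integers $m,M\ge1$ and a number $0<u\le1/(2K)$.

An arm is a triple $x=(\xi,o,\ell)$ with independent components. The vector $\xi$ is uniform on the unit ball. With probability $1-u$ the label $\ell$ is $0$, and the arm is *common*. Otherwise $\ell$ is a uniform *cell* $(j,l)\in[m]\times[M]$, and the arm belongs to *group* $j$.

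For $\theta\in\{0,\dots,M\}^m$, the cells $(j,\theta_j)$ with $\theta_j\neq0$ are *marked*. The class $\Phi$ consists of the maps
$$\phi_\theta(x)=\gamma\big(\xi+o\,\mathbb 1\{\ell=0\}+e\,\mathbb 1\{\ell\text{ is marked}\}\big).$$
They take values in the unit ball. The one-dimensional marginals of $\xi$ have density at most $\sqrt r$. So Assumption 5 holds with $L=2\sqrt r/(\gamma\min_t\|c_t\|)$.

**Lemma 2.** *Let $\bar n=|I|N/m$. If $K\bar nu(u+\omega)^{K-1}\le M/8$ and $\bar nu\ge4M$, then every policy has*
$$\max_\theta\mathbb E_\theta\bar R\ge\frac{\gamma m}{32}\min\Big\{M,\frac{\bar nu}M\Big\}.$$

*Proof.* Call an arm *attractive* for task $t$ if it is common and $\langle c_t,o\rangle\ge3$. We count task–round pairs of three kinds.

- $X_j$ counts the pairs with $t\in I$ in which an unmarked arm of group $j$ is played although an attractive arm is offered.
- $S_{j,l}$ counts the pairs with $t\in I_+$ in which the first arm is in cell $(j,l)$ and all other arms are common.
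- $Y_j$ counts the pairs counted by $S_{j,\theta_j}$ in which a common arm is played. We set $Y_j=0$ if $\theta_j=0$.

The pairs counted by $X_1,Y_1,\dots,X_m,Y_m$ are distinct, and by (12) each costs at least $\gamma$. Hence $\bar R\ge\gamma\sum_j(X_j+Y_j)$.

Draw the coordinates of $\theta$ independently, each equal to $0$ with probability $1/2$ and uniform on $[M]$ otherwise. Fix $j$ and the other coordinates, and write $\mathbb E_l$ for the expectation when $\theta_j=l$. If $\mathbb E_0X_j>M/8$, the prior mean of $X_j+Y_j$ exceeds $M/16$. Assume from now on that $\mathbb E_0X_j\le M/8$.

Let $U_l$ be the event that no task of $I$ ever plays cell $(j,l)$. Run the policy under $\theta_j=0$ and under $\theta_j=l$, with the same lists, noise and internal randomness. Tasks outside $I$ have the same reward function in both runs. The runs therefore agree up to the first choice of cell $(j,l)$ by a task of $I$, and $U_l$ is the same event in both. It follows that
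$$\mathbb E_lY_j\ge\mathbb E_0[S_{j,l}\mathbb 1_{U_l}].$$

When $\theta_j=0$, a play of group $j$ by a task of $I$ is either counted by $X_j$, or comes from a list with no attractive arm. A list contains an arm of group $j$ and no attractive arm with probability at most $K(u/m)(u+\omega)^{K-1}$. Therefore
$$\sum_{l=1}^M\mathbb P_0(U_l^c)\le\mathbb E_0X_j+K\bar nu(u+\omega)^{K-1}\le\frac M4.$$

Each $S_{j,l}$ is binomial, with mean
$$\bar S=|I_+|N\frac{u}{mM}(1-u)^{K-1}\ge\frac{\bar nu}{4M}\ge1.$$
Thus $\mathbb ES_{j,l}^2\le2\bar S^2$. By the Cauchy–Schwarz inequality, $M^{-1}\sum_l\mathbb E_0[S_{j,l}\mathbb 1_{U_l^c}]\le\bar S/\sqrt2$. Hence $M^{-1}\sum_l\mathbb E_lY_j\ge\bar S/4$, and the prior mean of $X_j+Y_j$ is at least $\bar nu/(32M)$. Summing over $j$ proves the lemma. ∎

### E.2 Proof of Theorem 2

Since $\lambda_+=0$, there are $z$ and $e\ne0$ such that $\langle c_t,e\rangle=0$ whenever $\langle c_t,z\rangle\ge0$. The set $I$ is nonempty because the heads span, and $\langle c_t,z\rangle<0$ for every $t\in I$.

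Let $o$ be a deterministic multiple of $-z$ with $\langle c_t,o\rangle\ge3$ on $I$. Choose the sign of $e$ so that $I_+=\{t:\langle c_t,e\rangle>0\}$ contains at least half of $I$. Then enlarge $e$ until (12) holds with $\omega=0$. Assumption 4 holds with center $\gamma o$, $b=\gamma/2$ and $\beta=\mathbb P(\xi_1\ge1/2)/2$.

Take
$$u=\frac{\bar n^{-1/(2K-1)}}{2K},\qquad M=\lceil\bar n^\alpha\rceil.$$
Then $K\bar nu^K=K(2K)^{-K}\bar n^\alpha\le M/8$. Also $\bar nu/M\ge\bar n^\alpha/(4K)\ge4$, because $\bar n\ge(16K)^3$ and $\alpha\ge1/3$. Lemma 2 gives regret at least $\gamma m\bar n^\alpha/(128K)$, which is the claimed bound. Finally, $|\Phi|\le(M+1)^m\le(TN)^m$. ∎

The same computation applies to task 1 run alone, whatever the other heads are, with
$$o=3c_1/\|c_1\|^2,\qquad e=2o.\tag{13}$$
Taking $m=1$ gives the lower bound for independent learning in Section 5.3.

### E.3 Proof of Proposition 3

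Let $v_0,\dots,v_r$ be the unit vertices of a centered regular simplex, so that $\langle v_i,v_j\rangle=-1/r$ for $i\neq j$. The heads are $-v_0,\dots,-v_r$, together with an orthonormal basis of $v_0^\perp$ and its negatives.

Every closed half-space through the origin contains at least one sign of each basis vector, and at least one head $-v_j$. Write a unit vector as $y=av_0+y'$ with $y'\perp v_0$. Then $|a|\le r(|\langle v_j,y\rangle|+\|y'\|)$, and so
$$1=a^2+\|y'\|^2\le3r^2\big(\langle v_j,y\rangle^2+\|y'\|^2\big).$$
This gives $\lambda_+\ge1/(3r^2T)\ge1/(9r^3)$.

Let $o$ be uniform on $\{3rv_0,\dots,3rv_r\}$, and let $e=6rv_0$. Then $I$ indexes the heads $-v_0,\dots,-v_r$. Let $I_+$ index $-v_1,\dots,-v_r$. Condition (12) holds with $\omega=1/(r+1)$, and $\gamma\ge1/(7r)$. This gives the stated value of $L$. Every unit vector $v$ has $\max_j\langle v,v_j\rangle\ge1/r$. Hence $\langle v,\phi_\theta\rangle\ge2\gamma$ with probability at least $(1-u)/(r+1)$, which gives the stated $b$ and $\beta$ with center $0$.

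Take $m=1$ and $u=\omega/K$. Then $\bar nu=M^2\ge4M$, and
$$K\bar nu(u+\omega)^{K-1}\le3KM^2(r+1)^{1-K}\le M/8.$$
Lemma 2 gives regret at least $\gamma M/32\ge M/(224r)$. ∎

## F PROOF OF THEOREM 3

Work on the event of Lemma 1. As before, the first two rounds and the failure event cost at most $4T+2$. Since $\mu_s\{x:Q_t^G(s,x)<u\}\le u$, the forced plays have total expected cost at most
$$2TNu^K\le2\mathcal Eu^{1-K}.\tag{14}$$
The remaining regret is bounded through (11). Inequalities (10) still hold, because forced plays can only increase $p_t$.

**First bound.** We may assume $\mathcal E<TN$, since otherwise the bound exceeds $2TN$. Take $\lambda=\lambda_0$. We claim that
$$\sum_t\|\hat f_{t,n}-f_t\|_\mu^2\le u^{1-K}A(\lambda_0)\mathcal E/n\qquad(2\le n\le N).\tag{15}$$
As in Appendix D, we may assume $\Lambda\epsilon_n\le1$. Choose $j$ and $w$ as there. Relations (7) and (8) hold, because they use only (2) and Proposition 1.

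For every $s$ and $x$,
$$\sum_tp_t(s,x)v_t^2\ge u^{K-1}\|v\|^2\qquad\text{for all }v\in V_{\hat F_j}.\tag{16}$$
If $(s,x)$ is covered, this follows from (10). If it is not covered, then $p_t(s,x)\ge u^{K-1}$ for every $t$.

Let $a_t'$ be the heads that Proposition 1 assigns to $\hat F_j$, and put $v_t(x)=\langle a_t',w(x)\rangle$. The values of the associated feature map span $\mathbb R^r$, so $v(x)\in V_{\hat F_j}$. By (8), for every $x$,
$$\frac1T\sum_t(\Delta_t(x)-v_t(x))^2\le(2B\Lambda\epsilon_j+B\Lambda\epsilon_n)^2\le\varrho^2:=16B^2\Lambda^2\epsilon_n^2.$$
Using (16),
$$\frac{u^{K-1}}T\sum_t\Delta_t(x)^2\le\frac2T\sum_tp_t(s,x)v_t(x)^2+2\varrho^2\le\frac4T\sum_tp_t(s,x)\Delta_t(x)^2+6\varrho^2.$$
By (7) and (10), the integral of the right side is at most $108B^2\Lambda^2\epsilon_n^2$. Together with (6), this proves (15). The first bound follows from (11), (14), (15) and the identity $\mathcal Eu^{1-K}=(TN)^\alpha\mathcal E^{1-\alpha}$.

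**Second bound.** Take $\lambda=\lambda_+$ and $A=A(\lambda_+)$. The proof of (3) used the policy only through (2) and (10), so (3) holds for Algorithm 2. It remains to show that the forced plays cost at most $A\mathcal E\log N$.

Put $p_0=(\beta/2)^{K-1}\lambda/32$. If $u^{K-1}>p_0$, then (14) is at most $2\mathcal E/p_0\le A\mathcal E$, and we are done. Suppose that $u^{K-1}\le p_0$, and consider round $j+1$ with $j\ge2$.

First let $\Lambda^2\epsilon_j^2\le\lambda/8$. Apply Propositions 1 and 2 to $\hat F_j$, and denote its heads by $a_t'$. Consider a state with $\pi(s)\le\lambda/2$, any arm $x$, and any unit vector $y$. With $J=\{t:Q_t^{\hat F_j}(s,x)\ge\beta/2\}$,
$$\frac1T\sum_{t\in J}\langle a'_t,y\rangle^2\ge\frac{\lambda-\pi(s)}2-\Lambda^2\epsilon_j^2\ge\frac\lambda8,\qquad\frac1T\sum_{t=1}^T\langle a'_t,y\rangle^2\le4.$$
Hence $\sum_tQ_t^{\hat F_j}(s,x)^{K-1}v_t^2\ge p_0\|v\|^2$ on $V_{\hat F_j}$, and $(s,x)$ is covered. By Markov's inequality and (6), a given task makes a forced play with probability at most
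$$\mathbb P\big(\pi(s)>\lambda/2\big)\le\frac{16B^2\Lambda^2\epsilon_j^2}{b^2\lambda}\le\frac{A\mathcal E}{2jT}.$$
If $\Lambda^2\epsilon_j^2>\lambda/8$, the middle term exceeds $1$, so the same bound holds trivially. Each forced play costs at most $2$. Summing over tasks and rounds gives at most $A\mathcal E\log N$. ∎

## G PROOF OF COROLLARY 1

For the upper bounds, apply Theorems 1 and 3 to the class of models $(\langle a_t,\psi\rangle)_t$ with $\psi\in\Phi$ and $\|a_t\|\le1$. For fixed $r$ and $T$, this class has $H=O(h)$.

If $\lambda_+=0$, the lower bound is Theorem 2 with $m=\min\{\lfloor h/\log(TN)\rfloor,\lfloor N/(16K)^3\rfloor\}$.

If $\lambda_+>0$, use the arms and maps of Section E.1 with the vectors (13), and with $M=1$, $m=\lfloor h\rfloor$ and $u=m/(2KTN)$. Assumptions 4 and 5 hold as in Appendix E. Draw $\theta$ uniformly from $\{0,1\}^m$.

Fix a group $j$ and a round. Consider the event that task 1 receives a first arm from group $j$ together with $K-1$ common arms, and that group $j$ was not offered in any earlier round. Its probability is at least
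$$\frac um(1-u)^{K-1}\Big(1-\frac{KTNu}m\Big)\ge\frac1{8KTN}.$$
On this event the choice of task 1 is independent of $\theta_j$, so it loses at least $\gamma$ with probability at least $1/2$. Within a round, these events are disjoint for different groups. Summing over groups and rounds gives expected regret at least $\gamma m/(16KT)$. ∎
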